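# The Computational Cost of Ising Graphs That Change with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the interactions of an Ising model are linear in covariates, the model can be fitted by convex optimization, but continuous covariates change only the strength of the edges. We study the natural extension in which a linear function of the covariates switches each edge on or off. Assuming subexponential hardness of learning with errors, we prove that no polynomial-time method learns this model from one response per subject under arbitrary covariate distributions. This holds with arbitrarily weak positive interactions and graphs of degree at most two. No efficient method can find one edge of a new subject's graph, or detect that the covariates matter, although polynomially many subjects determine the whole graph. Replication removes the obstacle. With three responses per subject, a polynomial-time algorithm recovers the subject-specific graphs, provided that the interactions are weak and of comparable size, there are no main effects, and the switches have a margin.

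## 1 Introduction

The graph of a fully observed Ising model is by now known to be easy to learn from an i.i.d. sample. Ravikumar et al. (2010) analyzed nodewise logistic regression under an incoherence condition. Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) gave polynomial-time methods that need essentially only a bound on the total interaction at each node.

In many studies the subjects do not share one network. Cheng et al. (2012) let every interaction be a linear function of the subject's covariates, which keeps the nodewise likelihoods convex. They point out a limitation: with continuous covariates, almost all subjects have the same graph. They regard this as the price of a model that is continuous in the covariates.

Models in which the graph does change have been proposed repeatedly. Liu et al. (2010) partition the covariate space. Ni et al. (2019, 2022) threshold functions of the covariates and fit the model by Markov chain Monte Carlo. Chechetka and Guestrin (2010) use input-dependent trees, and Meshi et al. (2013) ask whether their tree learning framework extends to that case. We know of no earlier result deciding whether such models can be learned in polynomial time.

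We answer this for the simplest such model, in which each edge is switched by its own linear index. The switch can be continuous, so continuity is not the obstacle. We prove two results.

- **One response per subject is not enough for efficient learning.** This assumes subexponential hardness of learning with errors (LWE) and allows an arbitrary covariate distribution. It holds at every fixed positive interaction strength, even when each subject's graph consists of disjoint paths with at most two edges. The statistical sample size on these instances is polynomial.
- **Three responses per subject are enough.** This assumes weak interactions of comparable size, no main effects, and a margin at each switch. The covariate distribution is otherwise arbitrary, and the union of the subjects' graphs may be complete.

For weak interactions the hard instances satisfy the assumptions of the second result. Thus the number of responses per subject alone separates a tractable problem from an intractable one. Three responses are far too few to estimate a subject's graph on its own, which requires a number growing with the dimension (Santhanam and Wainwright, 2012).

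Known hardness results for learning pairwise models use hidden nodes (Bogdanov et al., 2008; Bresler et al., 2019) or models that are hard to sample (Risteski and Vuong, 2026). Here all nodes are observed and the likelihood is explicit. A single switched edge is also easy to learn, being a halfspace with random classification noise (Blum et al., 1998).

The closest earlier result is the LWE-hardness of halfspaces with Massart noise (Diakonikolas et al., 2022; see also Tiegel, 2023). There an adversary chooses the noise level at each point. Our model is correctly specified, so all the noise that hides an edge must come from other edges, and these must be hidden in turn. Our main construction does this. We borrow the use of a randomized period from Diakonikolas et al. (2022), and the representation of lattice decryption by a polynomial threshold from Klivans and Sherstov (2009). Our algorithm uses the multicalibration procedure of Hébert-Johnson et al. (2018), applied to several moments as in Jung et al. (2021).

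Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2 Conditional Ising model with switched edges

### 2.1 Model set-up

Let $y\in\{-1,1\}^q$ be the response and $x=(x_0,\dots,x_p)\in[-1,1]^{p+1}$ the covariates, with $x_0=1$. Fix a function $g$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, for example a continuous ramp. The model is
$$
P(y\mid x)\propto\exp\Big(\sum_{j<k}\theta_{jk}(x)\,y_jy_k\Big),\qquad \theta_{jk}(x)=\beta_{jk}\,g(w_{jk}^Tx).\tag{1}
$$
All parameters are symmetric in $j$ and $k$. The subject's graph $G(x)$ consists of the pairs with $\theta_{jk}(x)\ne0$. The vector $w_{jk}$ records which covariates affect the edge. We use the symmetric coding of $y$. For linear interactions it is equivalent to the $\{0,1\}$ coding, but for switched interactions the two codings give different models.

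An *instance* consists of the parameters and a distribution for $x$, all unknown. Subjects are i.i.d. When a subject has several responses, they are independent draws from $P(\cdot\mid x)$.

For $\alpha>0$, let $\mathcal P_\alpha(p,q)$ be the class of instances in which

- the covariates take values in $\{0,1\}$;
- each $w_{jk}$ is an integer vector with $\|w_{jk}\|_1\le p$, and each $\beta_{jk}=\alpha$;
- $G(x)$ is almost surely a vertex-disjoint union of paths with at most two edges.

The indices $w_{jk}^Tx$ are integers, so this class does not depend on $g$. With $t=\tanh\alpha$, the correlation $E(y_jy_k\mid x)$ is $t$ on an edge, $t^2$ between the ends of a two-edge path, and $0$ otherwise.

### 2.2 Fitting the model

Suppose each subject has three responses. As in neighborhood selection, we treat each node $j$ separately. Given a current estimate $\hat\theta_j(x)=(\hat\theta_{jk}(x))_{k\neq j}$, define the working response
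$$
Z_k=\hat\theta_{jk}(x)+y_k\Big\{y_j-\tanh\sum_{l\ne j}\hat\theta_{jl}(x)y_l\Big\}.\tag{2}
$$
Let $r(x)=E(Z_k\mid x)$. The three responses give copies $Z_k,Z_k',Z_k''$, and the vector $M=(Z_k,\,Z_kZ_k',\,Z_kZ_k'Z_k'')$ has conditional mean $(r,r^2,r^3)$.

**Calibration.** Choose $\delta$ with $1/\delta$ an integer, and partition $[-1,1]^3$ into cubes of side $\delta$. We build a function $h(x)\in[-1,1]^3$, starting from $h=0$. Using fresh subjects, estimate
$$
E\big[1\{h(x)\in A\}\,x_i\,(M_a-h_a(x))\big]\tag{3}
$$
to within $\delta^4/4$, for every cube $A$, every $0\le i\le p$ and every $a\in\{1,2,3\}$. If some estimate exceeds $3\delta^4/4$ in absolute value, add $\pm(\delta^4/2)1\{h(x)\in A\}x_i$ to $h_a$, using the sign of that estimate. Then clip $h_a$ to $[-1,1]$ and repeat. Otherwise stop and return $h_1$.

**Iterated separate regressions.** Start from $\hat\theta_j=0$. In each round, run the calibration for every $k\ne j$. The new $\hat\theta_j(x)$ is the Euclidean projection of the vector of outputs onto
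$$
\{v:\|v\|_1\le\lambda,\ \|v\|_\infty\le\beta_{\max}\},
$$
where $\lambda$ and $\beta_{\max}$ are the bounds in A3 below. The estimate is stored as its list of updates, so it can be evaluated at a new $x$.

## 3 Asymptotics: hardness and consistency of graph selection

For the lower bound, an algorithm is a randomized circuit, which covers ordinary algorithms up to a polynomial change in cost. Real inputs are read to polynomially many bits.

For a key $s\in\{-1,1\}^N$, an *LWE sample* is a pair $(\bar a,\bar b)$ with $\bar a$ uniform on $[-\frac12,\frac12)^N$ and $\bar b=\bar a^Ts+e \bmod 1$. Here $e$ is an independent centered Gaussian variable with standard deviation $N^{-4}$.

**A1** There is $\gamma\in(\frac12,1)$ such that the following holds for all large $N$. No algorithm of size $2^{N^\gamma}$ distinguishes LWE samples with a common uniform key from uniform pairs with advantage greater than $2^{-N^\gamma}$.

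This is the problem of Regev (2009), written on the torus and with a binary key. Reductions from the standard form to such variants are given by Brakerski et al. (2013), Micciancio (2018) and Gupte et al. (2022). The assumption is believed to hold for every $\gamma<1$.

**Theorem 1.** *Assume A1 and fix $\alpha>0$. For large $N$ put*
$$
p=2^{\lceil\sqrt N\log^3N\rceil},\qquad T=2^{N^\gamma/2}=\exp\{(\log p)^{2\gamma-o(1)}\}.
$$
*There are $q=N^{O(1)}$ and a random instance in $\mathcal P_\alpha(p,q)$ for which the following hold, uniformly over algorithms of size at most $T$ that observe one response per subject. Probabilities and expectations include the draw of the instance.*

1. *Dependence: there is a fixed law $P_0$, under which $x$ and $y$ are independent, that the algorithm distinguishes from the data with advantage $o(1)$.*
2. *Edges: given the covariates $x$ of a new subject, the algorithm names an edge of $G(x)$ with probability $o(1)$, although $G(x)$ has an edge with probability $1-o(1)$.*
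3. *Distribution: if, given the data and a new $x$, the algorithm outputs a response with law $\hat P(\cdot\mid x)$, then $E\,d_{TV}\{\hat P(\cdot\mid x),P(\cdot\mid x)\}=1-o(1)$.*
4. *Covariates: add a second, irrelevant group of covariates drawn from $P_0$, and present the two groups in a random order common to all subjects. The algorithm identifies the relevant group with probability $\frac12+o(1)$.*

Since $2\gamma>1$, the bound $T$ exceeds every polynomial in $p$ and $q$. The theorem also applies to every larger class, such as one with main effects. The next result shows that the difficulty is purely computational, and that it is specific to unreplicated data.

**Proposition 1.** *Fix $\alpha>0$. For every instance in $\mathcal P_\alpha(p,q)$, each of the following returns, with probability at least $1-\eta$, a rule $\hat G$ with $P\{\hat G(x)\ne G(x)\}\le\epsilon$:*

1. *maximum likelihood by exhaustive search, with one response from each of $O_\alpha\{\epsilon^{-1}(pq^2\log(2p)+\log(1/\eta))\}$ subjects;*
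2. *an algorithm with two responses per subject, running in time polynomial in $p,q,1/\epsilon$ and $\log(1/\eta)$.*

For general graphs with unknown signs and strengths we make two assumptions. The bounds in them are known to the algorithm.

**A2** For all pairs, $\|w_{jk}\|_1\le W$, and $w_{jk}^Tx\notin(0,1)$ almost surely.

**A3** For all pairs, $0<\beta_{\min}\le|\beta_{jk}|\le\beta_{\max}\le\lambda$. Almost surely, $\sum_{k\neq j}|\theta_{jk}(x)|\le\lambda$ for every $j$. Moreover $\lambda\le\beta_{\min}/(60\beta_{\max})$.

The gap in A2 is automatic for binary covariates and integer weights. A pair that is never an edge is represented by $w_{jk}=0$. Assumption A3 restricts each subject's graph but not the union of these graphs. Both assumptions hold on $\mathcal P_\alpha(p,q)$ when $\alpha\le1/120$.

**Theorem 2.** *Assume model (1), A2 and A3, and suppose each subject has three responses. The method of Section 2.2 can be run with sample size and time polynomial in $p,q,W,1/\beta_{\min},1/\epsilon$ and $\log(1/\eta)$, so that the following hold with probability at least $1-\eta$.*

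1. *$\ell_2$ consistency: $E_x\sum_{k\ne j}\{\hat\theta_{jk}(x)-\theta_{jk}(x)\}^2\le\epsilon$ for every $j$.*
2. *Sign consistency: thresholding at $\beta_{\min}/2$ recovers the entire signed graph of a new subject with probability at least $1-4q\epsilon/\beta_{\min}^2$.*

The idea behind Theorem 1 is to let the covariates be an encryption of the subject's graph, which the switches decrypt. A linear switch of this kind sometimes fails. The missing correlation would then reveal the key, so we supply it through two-edge paths that run via auxiliary nodes. The switches on those paths can also fail, and we repair them in the same way. Each repair is spread over many auxiliary nodes, and the nodes are assigned to failures in secret. As a result, the amount left to repair shrinks geometrically while the number of nodes grows only linearly.

Theorem 2 rests on the fact that three responses give access to a cubic in $r(x)$. A cubic can have a definite sign whenever the edge is absent and still vanish to second order at $r=0$. Weak indirect correlations then cannot imitate a rare edge.

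## 4 Summary and Discussion

Linear interactions give a convex problem and, for continuous covariates, a common graph. Under A1, letting the covariates switch edges off makes distribution-free learning from one response per subject intractable, even for the sparsest and most weakly dependent networks. Under A2 and A3, three responses per subject restore tractability. Replication can therefore have a computational value that no polynomial number of additional subjects replaces.

The results have limits. The hard covariate distribution is artificial, and Theorem 1 says nothing about Gaussian covariates or about links that do not level off. Theorem 2 excludes main effects and strong interactions, and its polynomial is too large for practical use. We do not know whether two responses suffice under A2 and A3 in general.

## Appendix A: Proof of Theorem 1

We first construct an encryption of one bit (Lemma 1). We then use it to build one block of nodes whose conditional law is almost exactly of the form (1) (Proposition 2), and whose covariates look independent of its responses (Proposition 3). Throughout, $N$ is large and
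$$
R=\lceil\sqrt N\log N\rceil,\quad B=2N,\quad I=N^2,\quad H=(2R-1)I,\quad Q=2H,\quad \Lambda=9N^3 .
$$
In particular $Q+2I\le N^3$.

A *ciphertext* is a point $z=(a,b)$ of $\mathcal Z=\{-H,\dots,H-1\}^{N}\times\{-H,\dots,H-1\}$. For a key $s$ put $\tau=b-a^Ts$, computed in the integers. Let $\mathcal K=\{-R+1,\dots,R\}$. We call $z$ *active* if $|\tau-kQ|\le B$ for some $k\in\mathcal K$. We call it *faulty* if this holds for an integer $k\notin\mathcal K$. Define
$$
U(\tau)=\prod_{k\in\mathcal K}(\tau-kQ)^2,\qquad V(\tau)=\sum_{k\in\mathcal K}\ \prod_{k'\in\mathcal K\setminus\{k\}}(\tau-k'Q)^2>0,\qquad \psi=U/V .
$$

**Lemma 1** (Encryption of a bit). *For every key there are distributions $D_0,D_1$ on $\mathcal Z$, whose mass functions depend on $z$ only through $\tau$, with the following properties.*

(a) *A draw from $D_0$ is never active. A draw from $D_1$ is active or faulty. At faulty points, $D_1(z)\le\Lambda D_0(z)$.*

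(b) *Under either distribution, a fault has probability at most $\exp(-\log^2N)$.*

(c) *On the union of the supports, $0\le\psi\le B^2$ at active points and $\psi>3B^2$ at all other points.*

(d) *Given a bit $m$, a procedure that does not know the key turns $\lceil Ne^{\sqrt N}\rceil$ LWE samples into a draw from $D_m$. It turns uniform pairs into a uniform point of $\mathcal Z$. Both statements hold up to total variation $2e^{-N}$, and the cost per sample is $N^{O(1)}$.*

*Proof.* To define the distributions, condition the Gaussian error on $|e|\le N^{-3}$. This removes probability at most $2e^{-N^2/2}$.

Take an even modulus $Q'\in[Q,Q+2I]$ and an integer shift $c$. From an LWE sample form $a=\lfloor Q'\bar a\rfloor$, and let $b$ be the representative of $\lfloor Q'\bar b\rfloor+c$ modulo $Q'$ in $[-Q'/2,Q'/2)$. Then $a$ is uniform and
$$
\tau\equiv c+\xi \pmod{Q'},\qquad \xi=\lfloor(Q'\bar a-a)^Ts+Q'e\rfloor .
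$$
The variable $\xi$ is independent of $a$, and $|\xi|\le B$.

For $D_1$, take $Q'=Q$ and $c=0$. For $D_0$, draw $i$ uniformly from $\{0,\dots,I\}$ and take $Q'=Q+2i$. Then repeat the step, each time with $c$ uniform on $\{H-2B,\dots,H+2B\}$, until $(a,b)\in\mathcal Z$.

Given that $a$ lies in the required cube, $b$ is accepted with probability at least $1-2I/Q\ge\frac12$. Indeed, varying $a_1$ gives $Q$ distinct residues, of which at most $2I$ are rejected. So each trial succeeds with probability at least $\frac12(Q/Q')^N\ge e^{-\sqrt N}$. For uniform input pairs the same bound holds and the accepted point is uniform. This proves (d).

The support of $D_1$ is as claimed, and $D_1(z)\le Q^{-N}$. Under $D_0$, $\tau$ is within $3B$ of one of the points
$$
H+k(Q+2i),\qquad k\in\mathbb Z,\quad 0\le i\le I.\tag{4}
$$
If $\tau$ is within $B$ of such a point, then every value of $\xi$ can be offset by some $c$. In that case $D_0(z)\ge Q^{-N}/\{(I+1)(4B+1)\}\ge Q^{-N}/\Lambda$.

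For $|k|\le R-1$ we have $|2ki|\le H-I$, so the point (4) lies in $[kQ+I,(k+1)Q-I]$. For $k\ge R$ it is at least $RQ+H$, and for $k\le-R$ it is at most $-(R-1)Q-H$. Thus under $D_0$, $\tau$ is at distance at least $I-3B$ from $Q\mathcal K$, and $z$ is not active.

Now let $z$ be faulty. Suppose first that $\tau$ is within $B$ of $(k+1)Q$ with $k\ge R$. Then
$$
\tau-H-kQ\in[H-B,H+B]\subset[0,2kI],
$$
so a point (4) lies within $k$ of $\tau$. Otherwise $\tau$ is within $B$ of $-kQ$ with $k\ge R$, and the same argument applies to $H-kQ-\tau$. In both cases $k\le N\le B$, because $|\tau|\le(N+1)H$. This proves (a).

A fault requires $|a^Ts|\ge(R-1)Q$. For $a$ uniform on its cube, $|Ea^Ts|\le N/2\le Q$. Hoeffding's inequality, with a factor $2$ for the acceptance of $b$, bounds the probability by $4\exp\{-2(R-2)^2/N\}$. This proves (b).

Finally, $1/\psi=\sum_{k\in\mathcal K}(\tau-kQ)^{-2}$. At active points this gives $\psi\le B^2$. All other points of the supports are at distance at least $N^2/2$ from $Q\mathcal K$, so there $\psi\ge N^4/(8R)>3B^2$. ∎

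### Construction of one block

Let $t=\tanh\alpha$ and $L=\lceil2N\Lambda^2/t\rceil$. The nodes are divided into layers $V_0,\dots,V_N$, where $V_0$ has one node and every other layer has $NL$ nodes. Their total number is $q_0=1+N^2L$. Let $E_\ell$ be the set of pairs $\{j,l\}$ with $l\in V_\ell$ and $j$ in an earlier layer. Put
$$
u=\frac{t}{100\Lambda^2q_0^2},\qquad u_\ell=2^{-\ell}u .
$$

For a pair $e=\{j,k\}$ write $\phi_e=y_jy_k$. Densities of $y$ are taken with respect to the uniform law. If $F$ is an edge or a two-edge path, the Ising model with strength $\alpha$ on $F$ has density $P_F=\prod_{e\in F}(1+t\phi_e)\le4$.

We draw $y$ from the density
$$
\nu_0=1+\sum_{\ell=1}^Nu_\ell\sum_{e\in E_\ell}\phi_e ,
$$
and then generate ciphertexts at a fixed sequence of positions. Each position has its own key. Stage $\ell=1,\dots,N$ has the following positions, in order:

- for each $l\in V_\ell$, one *selector* for every pair $\{j,l\}\in E_\ell$, followed by one *path position*;
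- then one *edge position* for every $e\in E_\ell$.

There are at most $2q_0^2$ positions. To encrypt a bit $m$ means to draw from $D_m$ under the key of the current position.

We keep track of a function
$$
\nu=\kappa_0+\sum_e\kappa_e\phi_e ,
$$
initially $\nu_0$, that is proportional to the conditional density of $y$ given the keys and the ciphertexts so far. Encrypting a bit determined by earlier ciphertexts and keys leaves $\nu$ unchanged.

The only other operation is an *attempt* $(F,\pi)$, where $F$ and $\pi\geq0$ are determined by earlier ciphertexts and keys. It sets $m=1$ with probability $\pi P_F(y)/\nu(y)$ and encrypts $m$. By Bayes' rule, the new conditional density is proportional to
$$
D_0(z)(\nu-\pi P_F)+D_1(z)\pi P_F .
$$
If $z$ is active, this density is exactly $P_F$, and we say that the attempt *succeeds*. Otherwise we update
$$
\nu\leftarrow\nu-(1-\rho)\pi P_F,\qquad \rho=D_1(z)/D_0(z).\tag{5}
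$$
By Lemma 1(a), $0\le\rho\le\Lambda$, and $\rho=0$ unless $z$ is faulty.

Stage $\ell$ starts with a list of at most $N$ *marked* pairs inside $V_0\cup\dots\cup V_{\ell-1}$. The list is empty for $\ell=1$. The stage proceeds as follows.

1. By a fixed rule, assign $L$ nodes of $V_\ell$ to each marked pair $\{j,k\}$, using no node twice. Put $\pi_{jk}=\kappa_{jk}/(t^2L)$, with the value of $\kappa_{jk}$ at the start of the stage.
2. For a node $l$ assigned to $\{j,k\}$, encrypt $1$ at the selectors of $\{j,l\}$ and $\{k,l\}$, and $0$ at its other selectors. If both of those ciphertexts are active, use the path position for the attempt with $F=\{\{j,l\},\{k,l\}\}$ and $\pi=\pi_{jk}$. Otherwise encrypt $0$ there. An unassigned node encrypts $0$ at its selectors and its path position.
3. At the edge position of each $e\in E_\ell$, make the attempt $(\{e\},\kappa_e/t)$, with the current value of $\kappa_e$.
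4. Form the next list. An old pair stays marked if a fault occurred at a selector or path position of a node assigned to it. A pair $e\in E_\ell$ becomes marked if its edge position was faulty.

After a success, or once more than $N$ faults have occurred in total, we stop and encrypt $0$ at all remaining positions. Let $G$ be the graph $F$ of the successful attempt, or the empty graph if there is none.

**Proposition 2.** *For every choice of keys, the construction is well defined and has the following properties.*

(a) *Replacing $y$ by a fresh draw from $P_G$ changes the joint law of $y$ and the ciphertexts by at most $2^{1-N}$ in total variation.*

(b) *For every pair $e$ there is an integer polynomial in the bits of the ciphertexts that is positive exactly when $e\in G$. Its degree is at most $12R$, and its coefficients have $\ell_1$ norm $N^{O(R)}$.*

(c) *$P(G=\emptyset)\ge\frac12$, and $P(G=\{e_1\})\ge u/4$ for the first pair $e_1\in E_1$.*

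*Proof.* We show by induction that, unless the process has stopped, the following holds after stage $\ell$:

- pairs in $E_{\ell'}$ with $\ell'>\ell$ still have coefficient $u_{\ell'}$;
- all other unmarked pairs have coefficient $0$;
- the marked pairs have nonnegative coefficients with sum at most $N\Lambda^2u_\ell$.

This is true for $\ell=0$. Suppose it holds after stage $\ell-1$. Then
$$
t\pi_{jk}\le\frac{N\Lambda^2u_{\ell-1}}{tL}\le u_\ell .
$$
For the path through $l$,
$$
P_F=1+t\phi_{jl}+t\phi_{kl}+t^2\phi_{jk}.
$$
By (5), an assigned node with no fault removes exactly its share $t^2\pi_{jk}$ of $\kappa_{jk}$. A node with a fault leaves between $0$ and $\Lambda t^2\pi_{jk}\le\Lambda u_\ell$ in place of that share.

Each pair of $E_\ell$ belongs to at most one attempted path. After step 2 its coefficient is therefore $u_\ell$ or $u_\ell-(1-\rho)t\pi_{jk}$, and lies in $[0,\Lambda u_\ell]$. Step 3 multiplies this coefficient by the value of $\rho$ at the edge position. The result is $0$ without a fault and at most $\Lambda^2u_\ell$ with one. Thus each fault marks at most one pair and contributes at most $\Lambda^2u_\ell$. There are at most $N$ faults, which completes the induction.

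The same bounds show that every attempt has $0\le\pi\le\Lambda u/t$, so it changes $\nu$ pointwise by at most $4\Lambda^2u/t$. Hence at all times
$$
|\nu-1|\le q_0^2u+8q_0^2\Lambda^2u/t\le0.09,\qquad \pi P_F\le0.04/q_0^2 .
$$
So each attempt uses a valid probability, at most $0.05/q_0^2$. It follows that $P(G\ne\emptyset)\le0.1$.

By Lemma 1(b), applied conditionally at each position, more than $N$ faults occur with probability at most $(2q_0^2e^{-\log^2N})^N\le2^{-N}$. After a success the conditional law of $y$ is exactly $P_G$. If all stages finish without a success, then $\kappa_0\ge0.9$ and $\sum_e\kappa_e\le N\Lambda^2u_N\le2^{-N}$. The conditional law is then within $2^{-N}$ of uniform. This proves (a).

The first attempt is on $e_1$. It succeeds with probability at least $(u_1/t)(1-e^{-\log^2N})-2^{-N}\ge u/4$, which completes (c).

For (b), use the zero polynomial for pairs inside one layer. For $e=\{j,l\}\in E_\ell$, let subscripts $1,2,3$ refer to the edge position of $e$, the selector of $e$, and the path position of $l$. An encryption of $0$ is never active, and at most one attempt succeeds. Therefore $e\in G$ exactly when one, and only one, of the following holds: position 1 is active, or positions 2 and 3 are both active. By Lemma 1(c), this is the event that
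$$
-V(\tau_1)V(\tau_2)V(\tau_3)\,\{3B^2-\psi(\tau_1)\}\,\{3B^2-\psi(\tau_2)-\psi(\tau_3)\}
$$
is positive. This expression is an integer polynomial of degree at most $12R$ in $\tau_1,\tau_2,\tau_3$. Each $\tau_i$ is an integer affine function of the bits, with coefficient norm $N^{O(1)}$. Expanding proves (b). ∎

**Proposition 3.** *Assume A1. Draw the keys independently and uniformly, and then generate $TN^{O(1)}$ independent blocks with these keys. An algorithm of size $Tp^{O(1)}$ has advantage $o(1)$ in distinguishing them from blocks in which $y\sim\nu_0$ and the ciphertexts are uniform and independent of $y$.*

*Proof.* In experiment $i$, generate the first $i$ positions of every block as in the construction, and fill the remaining positions uniformly. The first and last experiments are the two laws in the statement.

The bit encrypted at position $i$ depends only on $y$, fresh randomness, and the keys and ciphertexts at earlier positions. Suppose an algorithm distinguishes experiments $i-1$ and $i$. By averaging, we may fix the first $i-1$ keys without reducing its advantage.

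We can then simulate $y$, the first $i-1$ positions and the bit for position $i$ at cost $N^{O(1)}$ per block. Indeed, each $\rho$ is a function of $\tau$, which takes $N^{O(1)}$ values, so its table can be built into the circuit. There are $N^{O(1)}$ arithmetic steps, and since $\nu\ge0.9$, each amplifies errors by at most $N^{O(1)}$. Polynomially many bits of precision therefore give error $2^{-N}$ per block.

Generate position $i$ from the challenge pairs by Lemma 1(d), and the later positions uniformly. LWE samples give experiment $i$ and uniform pairs give experiment $i-1$, up to total error $TN^{O(1)}2^{-N}$. The resulting circuit has size $Tp^{O(1)}$, which is at most $2^{N^\gamma}$ because $\gamma>\frac12$.

By A1, consecutive experiments are distinguished with advantage at most $2^{-N^\gamma}+TN^{O(1)}2^{-N}$. Summing over the $N^{O(1)}$ positions gives $o(1)$. ∎

*Proof of Theorem 1.* Put $v=ut^2/8$ and $n_0=\lceil Nq_0^4/v^2\rceil$. The instance is indexed by the random keys. A subject consists of $n_0$ independent blocks, so $q=n_0q_0=N^{O(1)}$.

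The covariates are all products of at most $12R$ bits of the subject's ciphertexts, padded with zeros. There are $N^{O(R)}\le p$ such products. The vectors $w_{jk}$ are the coefficient vectors from Proposition 2(b), and $w_{jk}=0$ for pairs in different blocks. Responses are drawn exactly from (1). This instance belongs to $\mathcal P_\alpha(p,q)$.

Let $P_0$ be the law in which the covariates are formed from uniform ciphertexts and the blocks of $y$ are independent draws from $\nu_0$. By Proposition 2(a), a sample of at most $T+1$ subjects is within $(T+1)n_02^{1-N}=o(1)$ of the output of the construction. Proposition 3 now proves part 1, even for tests of size $Tp^{O(1)}$. Part 4 follows, because either order of the two groups is indistinguishable from the case in which both are irrelevant.

For part 2, hold out one subject. Let the algorithm name a pair $\{j,k\}$ from that subject's covariates, and accept if $y_jy_k=1$. Under $P_0$ the acceptance probability is at most $(1+u)/2$. In the model all correlations are nonnegative, so it is at least $\frac12+\frac t2P(\{j,k\}\in G(x))$. By part 1, $P(\{j,k\}\in G(x))=o(1)$. Proposition 2(c) gives $P\{G(x)=\emptyset\}\le(1-u/4)^{n_0}=o(1)$.

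For part 3, let $\bar u_e$ be the mean of $\phi_e$ under $\nu_0$, and consider
$$
S(y,y')=\sum_{\text{blocks}}\ \sum_{e\text{ in the block}}\{\phi_e(y)-\bar u_e\}\,\phi_e(y').
$$
Each block contributes at most $q_0^2$ in absolute value.

Suppose first that $y$ and $y'$ are two responses of the same subject, and put $c_e=E(\phi_e\mid x)$. Proposition 2(a) gives $|Ec_e-\bar u_e|\le2^{2-N}$, and Proposition 2(c) gives $\mathrm{Var}(c_{e_1})\ge v$. The block contributions are therefore independent with mean at least $3v/4$. By Hoeffding's inequality, $S>n_0v/2$ with probability $1-o(1)$.

Now let $y$ be the held-out response and $y'$ the algorithm's output. Couple $y'$ optimally with a second true response. This shows that $S>n_0v/2$ with probability at least $1-E\,d_{TV}-o(1)$. Under $P_0$, given $y'$, the block contributions are independent and centered, so the same event has probability $o(1)$. Part 1 forces $E\,d_{TV}=1-o(1)$. ∎

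## Appendix B: Proofs of Theorem 2 and Proposition 1

**Lemma 2** (Regression on one switch). *Let $\|w\|_1\le W$ with $w^Tx\notin(0,1)$ almost surely, and put $\chi=1\{w^Tx\ge1\}$. Let $r(x)=\beta\chi(x)+\xi(x)$, where $\beta_{\min}\le|\beta|\le1$, $|\xi|\le|\beta|/20$ and $|r|\le1$. Suppose each subject supplies a vector $M$, bounded by a constant, with $E(M\mid x)=(r,r^2,r^3)$. Then calibration returns, with probability at least $1-\eta$, a function $h_1$ with*
$$
E(h_1-\beta\chi)^2\le3E\xi^2+\epsilon .
$$
*Its sample size and time are polynomial in $p,W,1/\beta_{\min},1/\epsilon$ and $\log(1/\eta)$.*

*Proof.* Write $\mu=(r,r^2,r^3)$. If the estimates of (3) have the stated accuracy, each update lowers $E\|\mu-h\|_2^2$ by at least $\delta^8/4$. There are thus at most $12\delta^{-8}$ updates, and Hoeffding's inequality makes all estimates accurate with polynomially many subjects. At termination every quantity (3) is at most $\delta^4$ in absolute value.

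Call the sets $\{h\in A\}$ cells, and let a bar denote the conditional mean given the cell. There are $8\delta^{-3}$ cells. Decomposing
$$
\mu_a-\bar\mu_a=(\mu_a-h_a)+(h_a-\bar h_a)+(\bar h_a-\bar\mu_a)
$$
and summing over cells gives, for all $i$ and $a$,
$$
E\,\big|\overline{x_i(\mu_a-\bar\mu_a)}\big|\le17\delta,\qquad E|h_1-\bar r|\le9\delta.\tag{6}
$$

Put $\zeta=\xi/\beta$ and $\sigma=r/\beta=\chi+\zeta$. Let $v(x)=w^Tx-\frac12$, so that $v\ge\frac12$ when $\chi=1$ and $v\le-\frac12$ when $\chi=0$. The cubic $f=\sigma^2(\sigma-\frac12)$ satisfies
$$
-0.55\,\zeta^2\le f\le0\quad\text{when }\chi=0,\qquad 0.4\le f\le0.61\quad\text{when }\chi=1 .
$$
Let $d=\big|\overline{(f-\bar f)v}\big|$. By (6), $Ed=O\{(W+1)\delta/\beta_{\min}^3\}$.

Consider a cell with $\bar\chi\le\frac12$, so that $\bar f\le0.31$. If $\bar f>0$, then $0.4-\bar f\ge\bar f/4$, and hence $(f-\bar f)v\ge\bar f/8$ at every point of the cell. Thus $\bar f\le8d$ whatever the sign of $\bar f$. On the other hand, $\bar f\ge0.4\bar\chi-0.55\overline{\zeta^2}$. Together these give
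$$
\bar\chi\le1.4\,\overline{\zeta^2}+20d .
$$
In a cell with $\bar\chi>\frac12$, apply the same argument to $1-\chi$, $1-\sigma$ and $-v$. Averaging over all cells,
$$
E\{\bar\chi(1-\bar\chi)\}\le1.4\,E\zeta^2+O\{(W+1)\delta/\beta_{\min}^3\}.
$$
Finally,
$$
E(\bar r-\beta\chi)^2=\beta^2E\{\bar\chi(1-\bar\chi)\}+E\bar\xi^{\,2}\le2.4\,E\xi^2+O\{(W+1)\delta/\beta_{\min}^3\}.
$$
By (6), replacing $\bar r$ with $h_1$ adds at most $36\delta$. Take $\delta$ to be a small multiple of $\epsilon\beta_{\min}^3/(W+1)$. ∎

**Lemma 3** (Bias of the working response). *Assume A3 and fix $j$ and $x$. Suppose $\|\hat\theta_j(x)\|_1\le\lambda$ and $\|\hat\theta_j(x)\|_\infty\le\beta_{\max}$. Put $\Delta=\theta_j(x)-\hat\theta_j(x)$ and $\xi_k=E(Z_k\mid x)-\theta_{jk}(x)$. Then*
$$
\|\xi\|_2\le2\lambda\|\Delta\|_2,\qquad \|\xi\|_\infty\le\beta_{\min}/20 .
$$

*Proof.* All expectations are conditional on $x$. Let $\Sigma=E(y_{\setminus j}y_{\setminus j}^T)$. In an Ising model without main effects, $|E(y_ky_l)|$ is at most the sum, over self-avoiding paths from $k$ to $l$, of $\prod_e\tanh|\theta_e|$. This is the bound of Fisher (1967), combined with comparison to the model with interactions $|\theta_e|$ (Ginibre, 1970). Hence the absolute row sums of $\Sigma-\mathrm{Id}$, and therefore its operator norm, are at most $\lambda/(1-\lambda)$. In particular $\|\Sigma\|\le2$.

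Put $A=\theta_j^Ty_{\setminus j}$ and $\hat A=\hat\theta_j^Ty_{\setminus j}$, so that $E(y_j\mid y_{\setminus j})=\tanh A$. By the mean value theorem,
$$
\tanh A-\tanh\hat A=(1-\omega)\,\Delta^Ty_{\setminus j},\qquad 0\le\omega\le\max(A^2,\hat A^2)\le\lambda^2 .
$$
Substituting in (2),
$$
\xi=(\Sigma-\mathrm{Id})\Delta-E\{\omega\,y_{\setminus j}\,y_{\setminus j}^T\}\Delta .
$$
The matrix in the second term has operator norm at most $2\lambda^2$. Since $\lambda\le1/60$, this gives the first bound.

For the second bound, note that $\|\Delta\|_\infty\le2\beta_{\max}$, $\|\Delta\|_1\le2\lambda$ and
$$
E\omega\le2(\|\theta_j\|_2^2+\|\hat\theta_j\|_2^2)\le4\lambda\beta_{\max}.
$$
Therefore
$$
\|\xi\|_\infty\le\frac{2\lambda\beta_{\max}}{1-\lambda}+8\lambda^2\beta_{\max}\le3\lambda\beta_{\max}\le\beta_{\min}/20 .\qquad∎
$$

*Proof of Theorem 2.* Fix $j$ and let $\Phi=E\|\theta_j(x)-\hat\theta_j(x)\|_2^2$, which is initially at most $1$. By A2 and Lemma 3, Lemma 2 applies to each $k$ in each round, with $\beta=\beta_{jk}$ and $w=w_{jk}$. Run it with accuracy $\epsilon/(4q)$.

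The projection is onto a convex set that contains $\theta_j(x)$, so it does not increase the error. One round therefore replaces $\Phi$ by at most
$$
3E\|\xi\|_2^2+\epsilon/4\le12\lambda^2\Phi+\epsilon/4\le\Phi/2+\epsilon/4 .
$$
After $\lceil\log_2(2/\epsilon)\rceil$ rounds, $\Phi\le\epsilon$. A union bound over nodes, pairs and rounds proves part 1.

A thresholding error at node $j$ requires $\|\theta_j(x)-\hat\theta_j(x)\|_2^2\ge\beta_{\min}^2/4$. Markov's inequality and a union bound over $j$ prove part 2. ∎

*Proof of Proposition 1.* For part 1, there are at most $(2p+1)^{(p+1)q^2}$ candidate weight systems. Give a candidate likelihood zero at any $x$ where its graph is not a disjoint union of paths with at most two edges.

Two distinct graphs of that form differ by at least $t-t^2$ in some correlation. Their laws are therefore at total variation distance at least $(t-t^2)/2$, and have Hellinger affinity at most $1-(t-t^2)^2/8$. Consider a candidate whose graph is wrong with probability greater than $\epsilon$. By Markov's inequality for the square root of the likelihood ratio, its likelihood on $n$ subjects is at least that of the truth with probability at most $\exp\{-n\epsilon(t-t^2)^2/8\}$. A union bound proves part 1.

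For part 2, let $y$ and $y'$ be the two responses. The statistic
$$
\frac{\phi_e(y)\{\phi_e(y')-t^2\}}{t^2(1-t)}
$$
has conditional mean $\chi=1\{e\in G(x)\}$, and $\chi=\chi^2=\chi^3$. Use it for all three coordinates of $M$ in Lemma 2, with $\beta=1$, $\xi=0$ and accuracy $\epsilon/(4q^2)$. Threshold the output at $\frac12$. Markov's inequality and a union bound over pairs complete the proof. ∎
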